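# The Limits of Using Stationary Options for Long Horizon Off-Policy Evaluation of Return Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling can evaluate a new policy from logged data even when the state is hidden, but its cost can be exponential in the horizon. Guo, Thomas and Brunskill showed how to avoid this cost for the expected return by using *stationary options*, which end in the same state distribution under the old and new policies. We determine how far the benefit extends to the distribution of the return.

Suppose an episode consists of $H$ options, each stationary from every start state, with reward in $[-1,1]$ and a bounded importance weight of conditional variance at most $v$. Let the number of episodes $n$ be superpolynomial in $H$ and at most $\exp(H^{1-\delta})$. We give an estimator whose worst-case Wasserstein error is at most
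$$\Big(\frac{\pi}{2}+o(1)\Big)\sqrt{\frac{vH}{\log n}}.$$
We prove that neither the rate nor the constant can be improved, for any two distinct state-independent policies on a finite action set with $\chi^2$-divergence $v$. For the same policies and sample sizes, the minimax error becomes $\Theta(H)$ if the options are stationary only on average over start states, and $O(1)$ if they reset the state.

## 1 Introduction

Before a new treatment or tutoring policy is deployed, one wants to know how badly it can go, and not only how well it does on average. Off-policy policy evaluation (OPE) addresses such questions about an evaluation policy using episodes logged under a different behavior policy. Importance sampling [1] does so without observing the state, but it multiplies one weight per decision, and the product can have exponential variance.

Guo, Thomas and Brunskill [2] proposed using options [3] to shorten this product. They call an option stationary if its termination state has the same distribution under both policies. Their Theorem 4 shows that a trajectory can be cut after such an option, with all earlier weights dropped from the later rewards. If every option is stationary, each reward needs only its own option's weight, and the expected return can be estimated from polynomially many episodes. That argument uses linearity of expectation. It does not apply to tail probabilities, conditional value at risk (CVaR), or the return distribution.

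These quantities have since received much attention. Chandak et al. [4] and Huang et al. [5] estimate the return distribution by importance sampling with weights that span the trajectory. Wu et al. [6] avoid such weights in Markov decision processes (MDPs) under coverage and completeness assumptions. Rowland et al. [7] show that in tabular MDPs with a generative model, the distribution is essentially no harder to estimate than the mean. Under partial observability there are lower bounds for the mean itself [8, 9, 10]. These results do not say what stationary options achieve for the distribution, in a setting where the mean is already easy.

We show that there is a sharp cutoff. Consider $n$ episodes of $H$ options that are stationary from every start state, with bounded rewards and weights and with weight variance $v$. Suppose $n\to\infty$ and $\log n\le H^{1-\delta}$. The characteristic function of the return can then be estimated at frequencies below $\sqrt{\log n/(vH)}$, and in the worst case it cannot be estimated above. The lower bound holds for every fixed pair of distinct state-independent policies, however close, and even if actions never affect the state. For superpolynomial $n$, this gives the minimax Wasserstein error with its exact constant. For example, accuracy $H^{1/4}$ takes $O(H^{3/2})$ episodes for the mean and $\exp((\pi^2/4+o(1))v\sqrt H)$ episodes for the distribution.

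The closest statistical result is that of Vinayak et al. [11]. They estimate the distribution of the biases of $N$ coins from $t$ tosses each, and find the rate $1/\sqrt{t\log N}$, up to constants, in a range of $t$. Similar logarithmic rates arise in Gaussian deconvolution [12, 13]. The form of our rate, and the use of Fourier cutoffs, come from this literature. For a deterministic evaluation policy, our basic product estimator reduces to the inversion of an erasure channel used in population recovery [14, 15]. In our problem, however, the hidden process is arbitrary, the noise is unknown and depends on the hidden state, and a stochastic evaluation policy blurs the return that we want to estimate. Our contribution is to show that the cutoff nevertheless depends on the policies only through $v$, and to locate it exactly.

## 2 Background

An episode consists of $H$ segments, each one execution of an option. The hidden states at the segment boundaries are $s_0,\dots,s_H$, and the law of $s_0$ does not depend on the policy. Given the past, segment $t$ draws an observable record $\tau_t$ and a next state $s_t$ from a kernel $P^b_t(\cdot\mid s_{t-1})$ under the behavior policy. Under the evaluation policy the kernel is
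$$P^e_t(d\tau,ds'\mid s)=W_t(\tau)\,P^b_t(d\tau,ds'\mid s).$$
The weight $W_t$ is the product of the probability ratios of the decisions in the segment. Both $W_t$ and the segment's reward $r_t$ can be computed from $\tau_t$. We assume
$$|r_t|\le1,\qquad W_t\le C,\qquad \operatorname{Var}_b(W_t\mid s_{t-1})\le v, \tag{1}$$
for known constants $C\ge1$ and $v>0$. The number of hidden states is unrestricted.

Definition 1 of [2] can be read in three ways, which we list from weakest to strongest.

**Definition 1.** The options are

- *marginally stationary* if each $s_t$ has the same law under both policies;
- *stationary* if, for all $t$ and $s$, the law of $s_t$ given $s_{t-1}=s$ is the same under both policies;
- *resetting* if they are stationary and this law does not depend on $s$.

The middle notion is our main subject. It describes an option that completes a subtask while leaving other hidden variables in place. For instance, the pick-up option in the taxi domain of [2] preserves the passenger's destination, so it is not resetting.

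For the mean, the distinction does not matter. Let $G=\sum_t r_t$. Under all three notions, $\sum_tW_tr_t$ is unbiased for $\mathbb E_eG$, as in Theorem 4 of [2], and has variance at most $(1+v)H^2$.

Our target is the distribution function $F$ of $G$ under the evaluation policy, with characteristic function $\varphi(\omega)=\mathbb E_e e^{i\omega G}$. The data are the records of $n$ independent behavior episodes. The loss is the Wasserstein distance $d(F,F')=\int|F-F'|$, which equals the largest difference in the expectation of a 1-Lipschitz utility.

For lower bounds we fix a *policy pair*: distinct distributions $\pi_b,\pi_e$ on a finite action set, with $\pi_b>0$. Each segment consists of one independently drawn action, which may also stand for an option with a fixed inner policy. Then (1) holds with
$$C=\max_a\frac{\pi_e(a)}{\pi_b(a)},\qquad v=\chi^2(\pi_e\|\pi_b)=\sum_a\frac{\pi_e(a)^2}{\pi_b(a)}-1,$$
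and we use these values whenever a pair is fixed. The *minimax error* for the pair is the infimum, over randomized estimators, of the largest expected loss over environments with stationary options.

We use Le Cam's two-point bound [16]. If two environments have targets at distance $\Delta$ and data laws at total variation distance $\mathrm{TV}$, then every estimator has expected loss at least $\frac{\Delta}{2}(1-\mathrm{TV})$ in one of them.

All limits are taken with $C$, $v$ and $\delta\in(0,1)$ fixed, and with
$$H\to\infty,\qquad n\to\infty,\qquad \log n\le H^{1-\delta}. \tag{2}$$
The *cutoff frequency* is
$$\omega_*=\sqrt{\frac{\log n}{vH}}.$$

## 3 Stationary Options and Long Horizons

We first show that the data can hide essentially any feature of the return distribution above the cutoff. Call a probability density *regular* if its characteristic function is infinitely differentiable and compactly supported.

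**Theorem 1.** *Fix a policy pair, $\epsilon>0$, and regular densities $p_0,p_1$ whose characteristic functions agree on $[-1,1]$. Assume (2), and let $\lambda=(1+\epsilon)\omega_*$. There are two sequences of finite environments, with rewards $\pm1$ and states unaffected by actions, such that:*

1. *in environment $j$, the law of $\lambda G$ under $\pi_e$ converges weakly to $p_j$;*
2. *the total variation distance between the two laws of the $n$ logged episodes tends to zero.*

The proof is in Appendix A. The intuition is as follows. Each episode carries hidden background rewards and a small hidden action effect $\theta$. Changing the policy shifts the return by $vH\theta$. The log has Fisher information about $vH$ for $\theta$, so it leaves this shift uncertain with variance about $vH$. Such uncertainty damps frequency $\omega$ by $e^{-vH\omega^2/2}$, which equals $n^{-1/2}$ at $\omega_*$.

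The difficulty is that the action effect also adds noise to the return, and this noise could erase the features we are trying to hide. The proof cancels the noise exactly with a signed prior, and then shows that the negative part of that prior is negligible.

## 4 Combining Stationary Options and Fourier Inversion

We now show that every frequency below the cutoff can be recovered. Write $\mathbf s=(s_0,\dots,s_H)$.

**Lemma 1.** *With stationary options, $\mathbf s$ has the same law under both policies. Given $\mathbf s$, the records are independent under each policy, and $\mathbb E_b[W_tf(\tau_t)\mid\mathbf s]=\mathbb E_e[f(\tau_t)\mid\mathbf s]$ for every bounded $f$.*

*Proof.* Factor each kernel into the law of $s_t$ given $s_{t-1}$ and the law of $\tau_t$ given $(s_{t-1},s_t)$. The first factors agree under the two policies, so $W_t$ is the density ratio of the second factors. ∎

It follows that
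$$Z(\omega)=\prod_{t=1}^HZ_t(\omega),\qquad Z_t(\omega)=1+W_t\big(e^{i\omega r_t}-1\big),$$
is unbiased for $\varphi(\omega)$. Direct expansion gives
$$|Z_t(\omega)|^2=1+2W_t(W_t-1)(1-\cos\omega r_t). \tag{3}$$
So at low frequencies, $Z$ is much smaller than the full product of weights can be.

This alone does not give the right variance. For a policy pair with rewards $r_t=\mathbf 1\{W_t>1\}$, the growth of $\mathbb E_b|Z|^2$ is governed by $\mathbb E_b[W_t(W_t-1)_+]$. That quantity exceeds $v$ whenever $W_t$ can lie in $(0,1)$.

### 4.1 Screened Fourier Importance Sampling (SFIS)

The remedy is a covariance calculation, in the spirit of the covariance test of [2]. Let $Q_t=W_t(W_t-1)r_t^2$. By Lemma 1,
$$\mathbb E_b[Q_t\mid\mathbf s]=\operatorname{Var}_b(W_t\mid\mathbf s)\,\mathbb E_e[r_t^2\mid\mathbf s]+\operatorname{Cov}_e(W_t,r_t^2\mid\mathbf s). \tag{4}$$
Any substantial excess of $\sum_tQ_t$ over $vH$ must come from the covariance term, and hence from rewards that remain noisy given $\mathbf s$. Such episodes contribute almost nothing to $\varphi$ at high frequencies, so we can discard them. We detect them on a small random subset of segments, which leaves the cancellation in the other segments intact.

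> **Algorithm 1: SFIS**
>
> **Input:** $n$ episodes, $\epsilon\in(0,1)$, and $\eta\in(0,1]$ with $(1-\epsilon)^2(v+3\eta)<v$.
>
> 1. Set $\gamma=\eta^2/(192C^4)$ and $\lambda=(1-\epsilon)\omega_*$.
> 2. For each episode, draw a set $J$ containing each $t\le H$ independently with probability $\gamma$. Accept the episode if $\sum_{t\in J}Q_t\le\gamma(v+\eta)H$.
> 3. For each episode, let $Y(\omega)=Z(\omega)$ if $C^2H\omega^2\le\frac12\log n$. Otherwise let $Y(\omega)=Z(\omega)\mathbf 1\{\text{accepted}\}$.
> 4. Let $\widehat\varphi(\omega)$ be the average of $Y(\omega)$ over all $n$ episodes.
> 5. For $y\in[-H,H)$, compute
> $$\widetilde F(y)=\frac12+\frac12\int_0^1\cot\Big(\frac{\pi u}{2}\Big)\operatorname{Im}\Big(e^{i\lambda uy}\,\overline{\widehat\varphi(\lambda u)}\Big)\,du.$$
> 6. Clip $\widetilde F$ to $[0,1]$ and rearrange it in increasing order. **Return** the resulting distribution $\widehat F$ on $[-H,H]$.

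**Theorem 2.** *Assume (2). There is $c>0$, depending only on $C,v,\epsilon,\eta$, such that for all large $H$ and every problem with stationary options satisfying (1),*
$$\sup_{|\omega|\le(1-\epsilon)\omega_*}\mathbb E\big|\widehat\varphi(\omega)-\varphi(\omega)\big|\le n^{-c}.$$

The proof is in Appendix B. The theorem allows options with several steps and policies that react to observations.

### 4.2 Minimax Optimality

Theorems 1 and 2 meet at the same frequency, which gives our main result.

**Theorem 3.** *Assume (2).*

*(a) For every policy pair, the minimax Wasserstein error is at least $(\frac\pi2-o(1))\sqrt{vH/\log n}$.*

*(b) Suppose also that $\log n/\log H\to\infty$. Then SFIS, with $\epsilon\to0$ slowly enough, satisfies*
$$\mathbb E\,d(\widehat F,F)\le\Big(\frac\pi2+o(1)\Big)\sqrt{\frac{vH}{\log n}}$$
*uniformly over problems with stationary options satisfying (1).*

The proof is in Appendix C. We draw two consequences.

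**Corollary 1.** *Fix a policy pair, and let $H^\delta\le\Delta=o(\sqrt{H/\log H})$. The least number of episodes for which the minimax Wasserstein error is at most $\Delta$ is*
$$\exp\Big(\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{vH}{\Delta^2}\Big).$$

To see this, apply Theorem 3 with $\log n\sim(1\pm\epsilon)\pi^2vH/(4\Delta^2)$, and note that the minimax error is nonincreasing in $n$. The mean needs only $(1+v)H^2/\Delta^2$ episodes for the same accuracy.

The hardness also applies to single risk measures. Write $\mathrm{CVaR}_\alpha=\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$.

**Corollary 2.** *Fix a policy pair and $\alpha\in(0,1)$. Under (2), the minimax absolute error for $\Pr_e(G\le0)$ is bounded away from zero. If also $\log n/\log H\to\infty$, the minimax absolute error for $\mathrm{CVaR}_\alpha$ is $\Theta(\sqrt{vH/\log n})$, with constants depending only on $\alpha$.*

The proof is in Appendix D.

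## 5 Weaker and Stronger Forms of Stationarity

All three notions in Definition 1 make the mean easy, but they behave very differently for the distribution. Under the weakest, the error is a constant fraction of the whole range of returns.

**Theorem 4.** *Fix a policy pair, and let $H\to\infty$ with $\log n=o(H)$. Over environments with marginally stationary options, the minimax Wasserstein error lies between $(\frac13-o(1))H$ and $H$.*

Under the strongest, it is enough to estimate two moments.

**Theorem 5.** *For resetting options satisfying (1), a normal distribution with estimated mean and variance has expected Wasserstein error at most $K_0+3CHn^{-1/4}$, where $K_0$ is an absolute constant. Conversely, take a policy pair in which $\pi_e$ always plays one action $a^*$. Then every estimator has expected error at least $1-n\pi_b(a^*)^H$ in some environment with resetting options.*

The proofs are in Appendices E and F. For any policy pair and superpolynomial $n$ satisfying (2), the results are as follows.

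| Options | Error for the mean | Minimax Wasserstein error |
|---|---|---|
| Marginally stationary | $O(H/\sqrt n)$ | $\Theta(H)$ |
| Stationary | $O(H/\sqrt n)$ | $(\frac\pi2+o(1))\sqrt{vH/\log n}$ |
| Resetting | $O(H/\sqrt n)$ | $O(1)$ |

## 6 Conclusion

Stationary options remove the exponential cost of the horizon for the expected return. For the return distribution, they give access to the frequencies below $\sqrt{\log n/(vH)}$ and, in the worst case, to no others. In the range covered by Theorem 3, no rule for dropping weights, and no other estimator, improves on the leading term of the worst-case error of SFIS.

Our analysis is asymptotic, assumes bounded segment weights and rewards, and lets the number of hidden states grow with $H$. We have not tested SFIS empirically. The exact constant remains open when $n$ is polynomial in $H$ and when $\log n=H^{1-o(1)}$.

## A Proof of Theorem 1

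Let $h(a)=\pi_e(a)/\pi_b(a)-1$ and $h_t=h(a_t)$. Then
$$|h|\le C,\qquad\mathbb E_bh=0,\qquad\mathbb E_bh^2=\mathbb E_eh=v\le C.$$
Put $\Lambda=\lambda^2vH=(1+\epsilon)^2\log n$. By (2), $\Lambda\to\infty$ and $\lambda=O(H^{-\delta/2})$. Choose constants $\rho>0$ and $L$ such that
$$\beta:=1-2\rho-L^{-2}>(1+\epsilon)^{-2}. \tag{5}$$
The constant $K$ may change from line to line. It and the implied constants depend only on the policy pair and on $p_0,p_1,\epsilon,\delta$.

**Step 1: The environments.** The hidden state is a *type* $(x,\xi)$, with $|x|\le L\Lambda$ and $\xi\in\{\pm1\}^H$. It is drawn from a prior at the start of each episode and never changes, so the options are stationary. Set
$$\theta=\frac{\lambda x}{\Lambda},\qquad q=C|\theta|\le CL\lambda,\qquad S=\sum_t\xi_t,\qquad y=\lambda S+x.$$
Take $H$ large enough that $q\le1/2$. Given the type and the actions, the rewards are independent signs with means
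$$(1-q)\xi_t+\theta h_t\in[-1,1].$$
Only actions and rewards are logged. The two environments will differ only in the prior.

Let $\mathbb E_\circ$ denote expectation under the reference law in which actions follow $\pi_b$ and rewards are independent fair signs. Relative to this law, the log of a given type has density
$$\prod_t\big(1+r_t((1-q)\xi_t+\theta h_t)\big).$$
For a signed measure $M$ on types, let $\mathcal DM$ be the integral of this density against $M$. If $x$ is fixed and $\xi$ is uniform, the density is $\ell_x=\prod_t(1+r_th_t\theta)>0$.

**Step 2: Two signed priors.** We use a product construction due to Ingham [17]. Fix $\alpha$ with $1<\alpha<(1-\delta/2)^{-1}$. Let $b_l=bl^{-\alpha}$, with $b$ chosen so that $2\sum_{l\ge1}b_l=\rho$. Let $k$ be the probability density proportional to
$$\prod_{l\ge1}\Big(\frac{\sin b_lx}{b_lx}\Big)^2.$$
We have $|\sin z/z|\le e^{|\operatorname{Im}z|}$, and for real $x$ each factor with $b_l|x|\ge e$ is at most $e^{-2}$. Hence $k$ is entire, and
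$$|k(z)|\le Ke^{\rho|\operatorname{Im}z|},\qquad k(x)\le K\exp\big(-2(b|x|/e)^{1/\alpha}\big). \tag{6}$$
Let $\nu(z)=k(z)\exp(-z^2/(2L^2\Lambda))$ and $\kappa=\lambda\sqrt{2\pi H}=O(\sqrt\Lambda)$.

Write $p_j(y)=\int\psi_j(u)e^{iuy}\,du$. The functions $\psi_j$ are smooth and compactly supported, and they agree on $[-1,1]$. Define
$$f_j(x,\xi)=\int\psi_j(u)\,e^{iux}\prod_t\Big(\cos\lambda u+\frac{i\xi_t\sin\lambda u}{1-q}\Big)\,du.$$
This is real, because replacing $u$ by $-u$ conjugates the integrand. On the set of types, define
$$M_j(dx,\xi)=\kappa2^{-H}\nu(x)f_j(x,\xi)\,dx,\qquad\widetilde M_j(dx,\xi)=\kappa2^{-H}\nu(x)p_j(y)\,dx.$$
The measure $M_j$ is signed, while $\widetilde M_j$ is nonnegative.

**Step 3: The return under $\widetilde M_j$.** Let $\xi$ be uniform. By Stirling's formula, $\kappa\Pr(S=m)\le K\lambda$ for all $m$. Also, $\kappa\Pr(S=m)=(2+o(1))\lambda$ uniformly over $m\equiv H\pmod2$ in any range $|m|=o(\sqrt H)$.

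Fix $x$. Then $y$ ranges over a lattice of spacing $2\lambda$, and bounded $y$ corresponds to $|S|=O(1/\lambda)=o(\sqrt H)$. Since $p_j$ is a Schwartz function, convergence of Riemann sums gives, for bounded continuous $\phi$,
$$\kappa\,\mathbb E_\xi[p_j(y)\phi(x,y)]\to\int p_j(y)\phi(x,y)\,dy.$$
The left side is bounded uniformly in $x$ and $H$. On the real line, $\nu\le k$ and $\nu\to k$ pointwise. By dominated convergence, the mass of $\widetilde M_j$ tends to one, and the law of $(x,y)$ under it converges weakly to $k\otimes p_j$.

Given the type, the rewards under $\pi_e$ are independent signs with means $(1-q)\xi_t+\theta v$. These means have absolute value at least $1-2q$. Since $\lambda H\theta v=x$,
$$\mathbb E_e[\lambda G\mid x,\xi]=y-q(y-x),\qquad\operatorname{Var}_e(\lambda G\mid x,\xi)\le4\lambda^2Hq=O(\lambda|x|).$$
The pair $(x,y)$ is tight, and $q,\lambda\to0$. Thus $\lambda G-y\to0$ in probability. So under the normalization of $\widetilde M_j$, the law of $\lambda G$ converges weakly to $p_j$.

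**Step 4: $M_j$ is close to $\widetilde M_j$.** For small $\omega$,
$$\cos\omega+\frac{i\xi_t\sin\omega}{1-q}=\exp\big(i\xi_t\omega+g_1(\omega,q)+i\xi_tg_2(\omega,q)\big),$$
where
$$g_1=\tfrac12\log\big(1+((1-q)^{-2}-1)\sin^2\omega\big),\qquad g_2=\arctan\Big(\frac{\tan\omega}{1-q}\Big)-\omega.$$
With $g(u)=Hg_1(\lambda u,q)+iSg_2(\lambda u,q)$, this gives
$$f_j(x,\xi)-p_j(y)=\int\psi_j(u)\big(e^{g(u)}-1\big)e^{iuy}\,du.$$

Near the origin, $g_1/(q\omega^2)$ and $g_2/(q\omega)$ are analytic. Also, $Hq\lambda^2=O(\lambda|x|)$ and $|S|q\lambda=O(|x||S|/H)$. So on the support of $\psi_j$,
$$|\operatorname{Re}g|\le K\lambda|x|,\qquad|g|+|g'|+|g''|\le K\zeta,\qquad\text{where }\zeta=|x|\Big(\lambda+\frac{|S|}{H}\Big)\le2|x|.$$
Bounding the integral directly, and also after two integrations by parts, yields
$$|f_j(x,\xi)-p_j(y)|\le\frac{K\zeta(1+\zeta)e^{K\lambda|x|}}{1+y^2}.$$

Now sum over the lattice of $y$, using $\kappa\Pr(S=m)\le K\lambda$. For fixed $x$, the quantity $\zeta$ is bounded and tends to zero uniformly for bounded $y$. Hence $\kappa\mathbb E_\xi|f_j-p_j|\to0$. For large $H$ and all $|x|\le L\Lambda\le H$, we have $\lambda|x|\le K|x|^{1-\delta/2}$, and so
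$$\kappa\,\mathbb E_\xi|f_j-p_j|\le K(1+x^2)\exp\big(K|x|^{1-\delta/2}\big).$$
By (6) and $1/\alpha>1-\delta/2$, this bound is integrable against $k$. Dominated convergence gives
$$\|M_j-\widetilde M_j\|_{\mathrm{TV}}\to0. \tag{7}$$
In particular, the mass of the negative part $M_j^-$ tends to zero.

**Step 5: The data under $M_0-M_1$.** Averaging over $\xi$ cancels the factors $1-q$ exactly. Since $\psi_0=\psi_1$ on $[-1,1]$, we obtain
$$\mathcal D(M_0-M_1)=\kappa\int_{|u|\ge1}(\psi_0-\psi_1)(u)\,I_u\,du,\qquad I_u=\int_{-L\Lambda}^{L\Lambda}\nu(x)e^{iux}B_u(x)\,dx,$$
where
$$B_u(z)=\prod_t\Big(\big(1+r_th_t\lambda z/\Lambda\big)\cos\lambda u+ir_t\sin\lambda u\Big).$$
As $I_{-u}=\overline{I_u}$, it suffices to treat $u\ge1$ in the support of $\psi_0-\psi_1$. The integrand is entire, so we may integrate along the polygonal path
$$\Gamma:\quad-L\Lambda\ \to\ -L\Lambda+i\Lambda\ \to\ L\Lambda+i\Lambda\ \to\ L\Lambda.$$

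Take $z=x+iw\Lambda\in\Gamma$, where $0\le w\le1$. The squared modulus of the $t$-th factor of $B_u(z)$ is
$$(1+r_th_t\theta)^2\cos^2\lambda u+(\sin\lambda u+w\lambda h_t\cos\lambda u)^2.$$
Divide by $1+r_th_t\theta$, and average first over $r_t$ and then over $a_t$. The average of $(1+r_th_t\theta)^{-1}$ over $r_t$ is at most $(1-q^2)^{-1}$. So the result is at most
$$\cos^2\lambda u+\frac{\sin^2\lambda u+w^2\lambda^2v}{1-q^2}=1+w^2\lambda^2v+O(\lambda^4).$$
By independence, $\mathbb E_\circ[|B_u(z)|^2/\ell_x]\le\exp(w^2\Lambda+o(\Lambda))$. Combining this with (6) and $u\ge1$ gives
$$\mathbb E_\circ\frac{|\nu(z)e^{iuz}B_u(z)|^2}{\ell_x}\le\exp\Big(\Lambda\Big[w^2-2w+2\rho w+\frac{w^2}{L^2}-\frac{x^2}{L^2\Lambda^2}+o(1)\Big]\Big).$$
On the horizontal side $w=1$, and on the vertical sides $x^2=L^2\Lambda^2$. In both cases the bracket is at most $-\beta+o(1)$, uniformly in $z$ and $u$.

Let $\Pi_*$ be the prior in which $x$ is the real part of a uniform point of $\Gamma$, and $\xi$ is independent and uniform. Its data density is
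$$D_*=\frac1{|\Gamma|}\int_\Gamma\ell_{\operatorname{Re}z}\,|dz|.$$
By the Cauchy–Schwarz inequality,
$$\frac{|I_u|^2}{D_*}\le|\Gamma|\int_\Gamma\frac{|\nu(z)e^{iuz}B_u(z)|^2}{\ell_{\operatorname{Re}z}}\,|dz|.$$
Take expectations, and then apply Minkowski's inequality to the integral over $u$. Both $|\Gamma|$ and $\kappa$ are $e^{o(\Lambda)}$. By (5), for some $c>0$ and all large $H$,
$$\mathbb E_\circ\frac{(\mathcal D(M_0-M_1))^2}{D_*}\le e^{-\beta\Lambda+o(\Lambda)}\le n^{-1-c}. \tag{8}$$

**Step 6: Probability priors.** Let
$$N_0=M_0^++M_1^-+\Lambda^{-1}\Pi_*,\qquad N_1=M_1^++M_0^-+\Lambda^{-1}\Pi_*.$$
Environment $j$ uses the normalization of $N_j$ as its prior. By (7), $\|N_j-\widetilde M_j\|_{\mathrm{TV}}\to0$, so Step 3 gives the first claim.

We have $N_0-N_1=M_0-M_1$ and $\mathcal DN_j\ge D_*/\Lambda$. Hence (8) implies
$$\mathbb E_\circ\big(\sqrt{\mathcal DN_0}-\sqrt{\mathcal DN_1}\big)^2\le\Lambda n^{-1-c}=o(1/n).$$
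The two square roots have $L^2$ norms tending to one, so normalizing them multiplies their distance by at most $2+o(1)$. The squared Hellinger distance is therefore $o(1/n)$ for one episode, and $o(1)$ for $n$ episodes. This gives the second claim.

Finally, an episode has finitely many possible logs. By Carathéodory's theorem, each prior can be replaced by a finitely supported one that gives the same law of the log under both policies. ∎

## B Proof of Theorem 2

Let $|\omega|\le(1-\epsilon)\omega_*$, and take $H$ large enough that $\omega^2\le\eta$. We have $0\le y^2-2(1-\cos y)\le y^4/12$ and $-1/4\le W_t(W_t-1)\le C^2$. So (3) gives
$$|Z_t|^2\le e^{C^2\omega^2},\qquad|Z_t|^2\le e^{\omega^2Q_t+\omega^4}. \tag{9}$$
If $C^2H\omega^2\le\frac12\log n$, then $Y=Z$ is unbiased and $|Z|^2\le\sqrt n$. The expected error is then at most $n^{-1/4}$.

Now suppose $C^2H\omega^2>\frac12\log n$. Call a quantity *negligible* if it is at most $e^{-c'H}$ for large $H$, with $c'>0$ depending only on $C,v,\eta$. By (2) and (9), $|Z|^2\le n^{C^2/v}=e^{o(H)}$. So events of negligible probability make negligible contributions to the first two moments of $Y$ and $Z$.

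**Variance.** If $\sum_tQ_t\le(v+2\eta)H$, then (9) gives $|Y|^2\le e^{(v+3\eta)H\omega^2}$. Otherwise, Hoeffding's inequality over the choice of $J$ shows that the episode is accepted with negligible probability. Hence
$$\mathbb E|Y|^2\le n^{(1-\epsilon)^2(v+3\eta)/v}+1.$$
The exponent is less than one, so the variance of $\widehat\varphi(\omega)$ is at most a negative power of $n$.

**Bias.** Let $v_t=\operatorname{Var}_b(W_t\mid\mathbf s)\in[0,C]$. This is a function of $(s_{t-1},s_t)$, and $\mathbb E[v_t\mid s_0,\dots,s_{t-1}]\le v$ by (1). By Azuma's inequality, outside an event of negligible probability,
$$\sum_tv_t\le(v+\eta/4)H.$$
Fix a path $\mathbf s$ with this property. Write
$$\sigma_t^2=\operatorname{Var}_e(r_t\mid\mathbf s)\le1,\qquad\varphi_t=\mathbb E_e[e^{i\omega r_t}\mid\mathbf s]=\mathbb E_b[Z_t\mid\mathbf s],\qquad V=\Big(\frac{\eta}{4C}\Big)^2.$$
Since $\varphi(\omega)=\mathbb E\prod_t\varphi_t$, it suffices to compare $\mathbb E_b[Y\mid\mathbf s]$ with $\prod_t\varphi_t$.

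*Case 1: $\sum_t\sigma_t^2\le VH$.* Given $\mathbf s$, the standard deviations of $W_t$ and $r_t^2$ under the evaluation policy are at most $C/2$ and $2\sigma_t$. By (4) and the Cauchy–Schwarz inequality,
$$\sum_t\mathbb E_b[Q_t\mid\mathbf s]\le\sum_t(v_t+C\sigma_t)\le(v+\eta/2)H.$$
Given $\mathbf s$, the variables $\mathbf 1\{t\in J\}Q_t$ are independent and bounded by $C^2$. By Hoeffding's inequality, rejection has negligible probability. So $\mathbb E_b[Y\mid\mathbf s]$ differs negligibly from $\mathbb E_b[Z\mid\mathbf s]=\prod_t\varphi_t$.

*Case 2: $\sum_t\sigma_t^2>VH$.* Let $r_t'$ be a conditionally independent copy of $r_t$. Since $\cos y\le1-y^2/4$ for $|y|\le2$,
$$|\varphi_t|^2=\mathbb E_e[\cos\omega(r_t-r_t')\mid\mathbf s]\le e^{-\omega^2\sigma_t^2/2}.$$
Thus $|\prod_t\varphi_t|\le e^{-VH\omega^2/4}$.

Given $\mathbf s$ and $J$, acceptance depends only on the segments in $J$, and these are independent of the others. Therefore
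$$\big|\mathbb E_b[Y\mid\mathbf s,J]\big|\le e^{C^2\omega^2|J|/2}\prod_{t\notin J}|\varphi_t|\le\exp\Big(-\frac{\omega^2}{4}\big(VH-3C^2|J|\big)\Big).$$
Except with negligible probability, $|J|\le2\gamma H=VH/(6C^2)$. The right side is then at most
$$e^{-VH\omega^2/8}\le n^{-V/(16C^2)}.$$

Averaging over $\mathbf s$, the bias is at most $2n^{-V/(16C^2)}$ plus a negligible term. Negligible terms are $o(1/n)$ by (2), which completes the proof. ∎

## C Proof of Theorem 3

**Lower bound.** Fix $\epsilon\in(0,1)$. Let $p$ be a regular density whose characteristic function is supported in $(-\epsilon,\epsilon)$. One example is the normalized square of the Fourier transform of an even smooth bump supported in $(-\epsilon/2,\epsilon/2)$. Let
$$\Phi_m(y)=\sum_{|l|<m}\Big(1-\frac{|l|}{m}\Big)e^{ily}\ge0$$
be the Fejér kernel, and put
$$p_j(y)=p(y)\,\Phi_m\big((1+\epsilon)y+j\pi\big),\qquad j=0,1. \tag{10}$$
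The terms with $l\ne0$ have Fourier transforms that vanish on $[-1,1]$. So $p_0$ and $p_1$ are regular densities whose characteristic functions agree there.

Comparing Fourier coefficients shows that, under $p_j$, the angle $(1+\epsilon)y+j\pi$ has density $\Phi_m/(2\pi)$ on the circle. This density concentrates at zero as $m\to\infty$. Let $\phi(y)$ be the distance from $y$ to $\frac{2\pi}{1+\epsilon}\mathbb Z$. For a large fixed $m$,
$$\int\phi\,(p_1-p_0)\ge\frac{\pi-\epsilon}{1+\epsilon}.$$
The function $\phi$ is bounded and 1-Lipschitz. The two environments of Theorem 1 therefore have return distributions satisfying
$$d(F_0,F_1)\ge\frac{\pi-\epsilon-o(1)}{(1+\epsilon)^2\,\omega_*}.$$
Apply the two-point bound, and let $\epsilon\to0$.

**Upper bound.** We use the classical best $L^1$ approximation of a step by a band-limited function. After rescaling, Theorem 4 of [18] states that
$$B(y)=\frac12+\frac12\int_0^1\cot\Big(\frac{\pi u}{2}\Big)\sin(uy)\,du\quad\text{satisfies}\quad\int_{\mathbb R}\big|B(y)-\mathbf 1\{y\ge0\}\big|\,dy=\frac\pi2.$$
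Fix $\epsilon$ and let $\lambda=(1-\epsilon)\omega_*$. With $\varphi$ in place of $\widehat\varphi$, step 5 of SFIS would compute $F_\lambda(y)=\mathbb E_eB(\lambda(y-G))$. By Fubini's theorem, $\int|F_\lambda-F|\le\pi/(2\lambda)$.

Since $\cot y\le1/y$ on $(0,\pi/2]$,
$$\mathbb E|\widetilde F(y)-F_\lambda(y)|\le\int_0^\lambda\frac{\mathbb E|\widehat\varphi(\omega)-\varphi(\omega)|}{\pi\omega}\,d\omega.$$
For $\omega\le1/(nH)$ and large $H$, there is no screening. In this range $|Z-1|\le(1+C\omega)^H-1\le2CH\omega$ and $|\varphi-1|\le H\omega$. For larger $\omega$ we use Theorem 2. Together these give
$$\mathbb E\int_{-H}^H|\widetilde F-F_\lambda|\le2H\Big(\frac{3C}{n}+n^{-c}\log(nH)\Big)=o(1),$$
because $\log n/\log H\to\infty$.

Clipping does not increase the $L^1$ distance to $F$. Neither does increasing rearrangement, since $F$ is nondecreasing [19]. Hence
$$\mathbb E\,d(\widehat F,F)\le\frac{\pi}{2(1-\epsilon)\omega_*}+o(1)$$
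uniformly over the class. This holds for every fixed $\epsilon$, so a sufficiently slow sequence $\epsilon\to0$ gives the claim. ∎

## D Proof of Corollary 2

Take the densities (10) with $m=2$ and $\epsilon=1/2$. They are distinct and real analytic. After a common translation, their distribution functions $P_0,P_1$ differ at zero, and their characteristic functions still agree on $[-1,1]$. Theorem 1 and the two-point bound give the claim about $\Pr_e(G\le0)$.

Let $R_\alpha$ be the minimax error for $\mathrm{CVaR}_\alpha$. The distance $d$ is also the $L^1$ distance between quantile functions, so $\mathrm{CVaR}_\alpha$ is $(1/\alpha)$-Lipschitz in $d$. Theorem 3 then gives the upper bound on $R_\alpha$.

For the lower bound, note that $P_0$ and $P_1$ are strictly increasing and analytic. They cannot agree on a half-line, so there is $\alpha'\in(\alpha,1)$ with
$$\int_\alpha^{\alpha'}\big(P_0^{-1}-P_1^{-1}\big)\ne0.$$
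The weak convergence in Theorem 1 implies uniform convergence of the quantile functions on $[\alpha,\alpha']$. Thus $\alpha'\mathrm{CVaR}_{\alpha'}-\alpha\,\mathrm{CVaR}_\alpha$ differs between the two environments by $\Omega(1/\omega_*)$. The two-point bound gives $R_\alpha+R_{\alpha'}=\Omega(1/\omega_*)$.

It remains to show that $R_{\alpha'}\le R_\alpha$. Independently with probability $1-\alpha/\alpha'$, replace each logged episode by a simulated one whose actions follow $\pi_b$ and whose rewards are all $+1$. The result is data from another environment with stationary options. The $\mathrm{CVaR}_\alpha$ of that environment equals the $\mathrm{CVaR}_{\alpha'}$ of the original. ∎

## E Proof of Theorem 4

The point mass at zero has error at most $H$. For the lower bound, choose an action $a^*$ with $\pi_e(a^*)\ne\pi_b(a^*)$. Let
$$m=\lfloor H/3\rfloor,\qquad k=\lfloor m\pi_e(a^*)\rfloor,\qquad l=\big\lfloor m\,|\pi_e(a^*)-\pi_b(a^*)|/2\big\rfloor.$$

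The state is a sequence $\xi:\mathbb Z\to\{\pm1\}$. To draw the initial state $\xi^0$, cut $\mathbb Z$ into blocks of length $l$ at a uniformly random offset, and give the blocks independent fair signs. In steps $m+1,\dots,2m$, the action $a^*$ replaces $\xi$ by $\xi(\cdot+1)$. Nothing else changes the state. The initial law is shift invariant and the actions are independent of the initial state, so the options are marginally stationary.

In environment $j\in\{0,1\}$, the reward is $\xi(0)$ in steps $1,\dots,m$. It is $(-1)^j\xi(-k)$ in steps $2m+1,\dots,3m$, and zero in all other steps. If $N$ is the number of shifts, then
$$G=m\big(\xi^0(0)+(-1)^j\xi^0(N-k)\big).$$

Under $\pi_e$, we have $\mathbb E|N-k|=O(\sqrt H)=o(l)$. So positions $0$ and $N-k$ lie in the same block with probability $1-o(1)$. Hence $\mathbb E_e|G|$ is $(2-o(1))m$ in environment $0$ and $o(m)$ in environment $1$. This gives $d(F_0,F_1)\ge(2-o(1))m$.

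Under $\pi_b$, Hoeffding's inequality gives $|N-k|\ge l$ except with probability $e^{-\Omega(H)}$. For every such action sequence, the two observed signs are independent and fair in both environments. The data laws are therefore within $ne^{-\Omega(H)}=o(1)$ in total variation. The two-point bound completes the proof. ∎

## F Proof of Theorem 5

**Upper bound.** With resetting options, $s_0,\dots,s_H$ are independent. Under the evaluation policy, we can write $r_t$ as a function of $s_{t-1}$, $s_t$ and an independent noise variable. With the convention $r_0=r_{H+1}=0$, define
$$X_t=r_t-\mathbb E_e[r_t\mid s_{t-1}]-\mathbb E_e[r_t\mid s_t]+\mathbb E_er_t\qquad(1\le t\le H),$$
$$U_t=\mathbb E_e[r_t+r_{t+1}\mid s_t]-\mathbb E_e[r_t+r_{t+1}]\qquad(0\le t\le H).$$
These variables are centered, bounded by $4$, and sum to $G-\mathbb E_eG$.

We have $\mathbb E_e[X_t\mid s_{t-1}]=\mathbb E_e[X_t\mid s_t]=0$, and $X_t$ and $X_{t+1}$ are independent given $s_t$. So the variables are pairwise uncorrelated, and their variances sum to $\sigma^2=\operatorname{Var}_eG$. Each is independent of the collection of variables outside a neighborhood of size at most $D=5$.

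Stein's method for dependency neighborhoods [20, Section 3] gives the following bound. If centered variables $T_l$ have dependency neighborhoods of size at most $D$, and their sum has variance $\sigma^2>0$, then the Wasserstein distance from the law of the sum to $N(0,\sigma^2)$ is at most
$$\frac{D^2}{\sigma^2}\sum_l\mathbb E|T_l|^3+\frac{c_0D^{3/2}}{\sigma}\Big(\sum_l\mathbb ET_l^4\Big)^{1/2},$$
with $c_0$ absolute. In our case this is at most $K_0:=4D^2+4c_0D^{3/2}$. If $\sigma=0$, the normal approximation is exact.

By Lemma 1, the statistics
$$\sum_tW_tr_t\qquad\text{and}\qquad\sum_tW_tr_t^2+\sum_{t\ne t'}W_tW_{t'}r_tr_{t'}$$
are unbiased for $\mu=\mathbb E_eG$ and $\mathbb E_eG^2$. They are bounded by $CH$ and $C^2H^2$. Let $\widehat\mu$ be the sample mean of the first, clipped to $[-H,H]$. Let $\widehat\sigma^2$ be the sample mean of the second minus $\widehat\mu^2$, replaced by zero if negative. Then
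$$\mathbb E|\widehat\mu-\mu|\le\frac{CH}{\sqrt n},\qquad\mathbb E|\widehat\sigma^2-\sigma^2|\le\frac{3C^2H^2}{\sqrt n}.$$
The distance between $N(\widehat\mu,\widehat\sigma^2)$ and $N(\mu,\sigma^2)$ is at most $|\widehat\mu-\mu|+|\widehat\sigma^2-\sigma^2|^{1/2}$. Its expectation is at most $3CHn^{-1/4}$.

**Lower bound.** Let $s_0=s_H=1$, and let the other states be independent fair signs regardless of the actions. In environment $0$, step $t$ pays $s_{t-1}s_t$ for action $a^*$ and zero for any other action. Environment $1$ is the same with the last reward negated.

Under $\pi_e$, the number of negative rewards is always even in environment $0$ and always odd in environment $1$. The returns thus differ by $2$ modulo $4$, so $d(F_0,F_1)\ge2$.

Suppose some step $t$ uses an action other than $a^*$. Negating $s_t,\dots,s_{H-1}$ preserves the law of the states and maps the log of one environment to that of the other. So the data laws are within $n\pi_b(a^*)^H$ in total variation, and the two-point bound gives the claim. ∎
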